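# UNIFORMLY CONVERGENT REARRANGEMENTS OF FOURIER SERIES. THE SHARP CONDITION ON THE SIZE OF THE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{a_n(f)\}$ be the decreasing rearrangement of the absolute values of the Fourier coefficients of a periodic function $f$. Konyagin and Temlyakov described the majorants for $\{a_n(f)\}$ which force the Fourier series of a continuous function to converge uniformly in the natural order, and those which force it to converge uniformly in the greedy order. We solve the same problem when the order may be chosen freely. For a decreasing sequence $\{A_n\}$, every continuous $f$ with $a_n(f)\le A_n$ has a uniformly convergent rearrangement of its Fourier series if and only if $A_n=O(1/n)$. If this condition fails, then some real continuous $f$ with $a_n(f)\le A_n$ has a Fourier series which, in every order, diverges at some point. In particular, a counterexample to Ul'yanov's rearrangement problem can have coefficients in $\ell_p$ for all $p>1$.

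## 1. Introduction

How small must the Fourier coefficients of a continuous function be for its Fourier series to converge uniformly in at least one order? Put $\mathbb T:=\mathbb R/\mathbb Z$ and $e(x):=e^{2\pi ix}$. A rearrangement of the Fourier series of $f\in C(\mathbb T)$ is a series
$$\sum_{n=1}^\infty \hat f(k_n)e(k_nx),\qquad \hat f(k):=\int_{\mathbb T}f(x)e(-kx)\,dx,$$
where $k_1,k_2,\dots$ is an enumeration of $\mathbb Z$. We write $a_1(f)\ge a_2(f)\ge\dots$ for the decreasing rearrangement of $\{|\hat f(k)|\}$. Given a decreasing sequence $A=\{A_n\}$ of positive numbers, let
$$C_A:=\{f\in C(\mathbb T):\ a_n(f)\le A_n,\ n=1,2,\dots\}.$$
The definition restricts the size of the coefficients and says nothing about their frequencies.

Konyagin and Temlyakov [KT] settled the convergence problem on $C_A$ for two particular orders. In the natural order, uniform convergence holds throughout $C_A$ if and only if $\sum A_n<\infty$. In the greedy order, that is, the order of decreasing $|\hat f(k)|$, it holds if and only if
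$$\sum_{M<n\le e^M}A_n\to0\quad\text{as}\quad M\to\infty. \tag{1.1}$$

The question whether every continuous function admits some uniformly convergent rearrangement goes back to Ul'yanov [U]. Révész [R1] proved that a subsequence of the partial sums can always be made to converge uniformly. Sufficient conditions for full convergence were given by Pecherskii [P] in terms of random signs, by Révész [R2], who assumed $\sum_k|\hat f(k)|^2\log(2+|k|)<\infty$, and by Konyagin [Ko], who assumed $\omega(f,\delta)=o(1/\log\log(1/\delta))$. Very recently Castillo and Serra-Capizzano [CS] constructed continuous functions with no uniformly convergent rearrangement. Their theorems contain no bound on the size of the coefficients, so the range between (1.1) and $\ell_2$ remained to be understood.

We find the exact threshold. Section 2 is devoted to sufficiency.

**Theorem 1.** *Let $f\in C(\mathbb T)$ and $a_n(f)=O(1/n)$. Then some rearrangement of the Fourier series of $f$ converges uniformly to $f$. It can be chosen so that $k$ and $-k$ are adjacent for all $k\ge1$.*

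No weaker majorant is sufficient.

**Theorem 2.** *Let a decreasing sequence $A$ satisfy $\limsup_{n\to\infty}nA_n=\infty$. Then there is a real function $f\in C_A$ such that the partial sums of every rearrangement of its Fourier series are unbounded at each point of a dense $G_\delta$ set. This set depends on the rearrangement.*

Together with [KT], these theorems give the following picture.

| Order of summation | Criterion for uniform convergence on $C_A$ |
|---|---|
| natural | $\sum A_n<\infty$ |
| greedy | (1.1) |
| chosen for each $f$ | $A_n=O(1/n)$ |

With $A_n=n^{-1}\log(n+1)$, Theorem 2 gives a counterexample to Ul'yanov's problem whose coefficients belong to every $\ell_p$, $p>1$.

Theorem 2 follows from a statement about polynomials. Its point is that the terms can be made arbitrarily small while the sum of their absolute values stays bounded.

**Theorem 3.** *For every $K\ge1$ there is $B$ with the following property. For every sufficiently large perfect square $n$ there is a trigonometric polynomial $f$ on $\mathbb T$ with $\|f\|_\infty\le1$ and with at most $Bn$ nonzero coefficients, each of absolute value at most $B/n$, such that every ordering of its terms has a partial sum of uniform norm greater than $K$.*

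We prove Theorems 2 and 3 in Section 4, after some preparations in Section 3.

Several ideas come from earlier work. From [CS] we take the plan of stopping an ordering at an irrational proportion, while bounded multipliers with values $0$ and $1$ allow only rational ones. The final passage from polynomials to a function also follows [CS]. Random selection of terms is used in [R1]. The kernels of Section 2 play the role of the Diophantine sets in [KT, Lemma 4.1], and the use of random frequencies from a very long interval is suggested by [KT, Lemma 4.2].

Throughout, $\|\cdot\|$ is the uniform norm, $\operatorname{avg}$ is the arithmetic mean, and $C$ denotes absolute constants. We use the classical inequalities of Hoeffding, Khinchin and Salem–Zygmund (for the last two see [Ka]). We also use a consequence of the method of bounded differences [M]. Let $Y_1,\dots,Y_J$ be real functions of $L$ independent random variables, and suppose that changing one variable changes each $Y_j$ by at most $c/L$. Then
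$$\mathbb E\max_j|Y_j-\mathbb EY_j|\le c\,(L^{-1}\log 2J)^{1/2}. \tag{1.2}$$

## 2. Coefficients of order $1/n$. Proof of Theorem 1

We need positive kernels that are adapted to given frequencies and whose coefficients increase with a parameter. Let $I\subset\mathbb N$ be finite and let $k_n$, $n\in I$, be distinct positive integers. For $t\ge0$ let $\nu_t$ be the probability density on $\mathbb T$ proportional to
$$\exp\Big(\sum_{n\in I}J_n\cos2\pi k_nx\Big),\qquad J_n:=(\sqrt{t/n}-1)_+,$$
and put $\lambda_t(k):=\hat\nu_t(k)$.

**Lemma 2.1.** *For each $k$ the function $t\mapsto\lambda_t(k)$ is continuous and nondecreasing, with values in $[0,1]$. Moreover,*
$$\nu_t\le e^{4t},\qquad 1-\lambda_t(k_n)\le C\sqrt{n/t}\quad(n\in I,\ t>0). \tag{2.1}$$

*Proof.* Monotonicity is a case of Ginibre's inequality [G], and we recall the argument. The derivative of $\hat\nu(k)$ in $J_n$ is the covariance of $\cos2\pi kx$ and $\cos2\pi k_nx$. Write it as a double integral in $x,x'$ and substitute $x=u+v$, $x'=u-v$. The result is a positive multiple of
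$$\iint s(u)s(v)\exp\Big(2\sum_{l}J_l\cos2\pi k_lu\,\cos2\pi k_lv\Big)\,du\,dv,\qquad s(u):=\sin2\pi ku\,\sin2\pi k_nu.$$
Expanding the exponential gives a sum of squares with nonnegative coefficients.

The first bound in (2.1) holds because $\sum J_n\le2t$. For the second, monotonicity allows us to replace all $J_l$, $l\ne n$, by zero. The mean of $1-\cos2\pi x$ with respect to the density proportional to $e^{J\cos2\pi x}$ is at most $C/(1+J)$. $\square$

We call $\hat g(k)e(kx)+\hat g(-k)e(-kx)$, $k\ge1$, a harmonic of $g$.

**Lemma 2.2.** *For every $\varepsilon>0$ there is $M\in\mathbb N$ with the following property. If a trigonometric polynomial $g$ satisfies $\hat g(0)=0$, $a_n(g)\le1/n$ for all $n$, and $\|g\|\le1/M$, then its harmonics can be ordered so that all partial sums have norm at most $\varepsilon$.*

*Proof.* All coefficients of $g$ are at most $1/M$ in absolute value. We may therefore label the nonzero harmonics as $H_n$, $n\in I=\{M+1,M+2,\dots,M'\}$, so that $\|H_n\|\le4/n$. Let $\pm k_n$ be the frequencies of $H_n$, and form the kernels $\nu_t$.

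Fix a large $W$ and put $\eta:=W^{-1/4}$. For a multiple $D$ of $4$ define
$$P(\lambda,s):=\mathbb P(\xi>D/4+\zeta),\qquad 0\le\lambda\le1,\quad |s|\le1,$$
where $\xi$ and $\zeta$ are independent binomial variables with parameters $(D,\lambda)$ and $(D/2,(1+s)/2)$. Then $P$ is a polynomial and is nondecreasing in $\lambda$. Markov's inequality gives
$$P(\lambda,s)\le4\lambda,\qquad 1-P(\lambda,s)\le4(1-\lambda). \tag{2.2}$$
As $D\to\infty$, the function $P(1-P)$ tends to zero uniformly outside any neighbourhood of the line $\lambda=1/2+s/4$. Hence we can fix $D=D(W)$ with
$$\sup_\lambda\int_{\mathbb T}[P(1-P)](\lambda,\cos2\pi x)\,dx\le\frac{\eta}{1+2\log W}. \tag{2.3}$$

Let $x_0\in\mathbb T$ and $\omega_n\in[0,1]$ be independent and uniformly distributed. Set
$$p_n(t):=P(\lambda_t(k_n),\cos2\pi k_nx_0),\qquad \chi_n(t):=\mathbf 1\{\omega_n<p_n(t)\}.$$
Each $p_n$ is continuous and nondecreasing, vanishes for $t\le M$, and tends to $1$. Almost surely the $\chi_n$ jump from $0$ to $1$ at distinct times. These times order the harmonics, and the partial sums are the polynomials $\sum\chi_n(t)H_n$.

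The sequence $k\mapsto P(\lambda_t(k),\cos2\pi kx_0)$ is the Fourier transform of a measure. The norm of this measure is at most the sum $C_P$ of the absolute values of the coefficients of $P$. Therefore
$$\Big\|\sum p_n(t)H_n\Big\|\le C_P/M. \tag{2.4}$$
It remains to estimate $\sum(\chi_n(t)-p_n(t))H_n$. Fix $m=2^jM$, $j\ge0$, let $t\in[m,2m]$, and divide $I$ into four parts. The constants in the $O$-terms below may depend on $W$.

*Part 1: $n\le m/W$.* The contribution has norm at most
$$4\sum n^{-1}(2-\chi_n(m)-p_n(m)).$$
By (2.1) and (2.2), conditionally on $x_0$ this quantity has mean at most $CW^{-1/2}$ and variance at most $C(Mm)^{-1/2}$. So it is at most $C\eta$ outside an event of probability $O((Mm)^{-1/2})$.

*Part 2: $m/W<n\le Wm$.* Here $\sum1/n\le1+2\log W$. Since $\mathbb E|\chi_n-p_n|=2\mathbb Ep_n(1-p_n)$, inequality (2.3) gives
$$\mathbb E\sum n^{-1}|\chi_n(t)-p_n(t)|\le2\eta.$$
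To make this bound uniform in $t$, write $|\chi_n-p_n|=\chi_n+p_n-2\chi_np_n$. Let $Z(t)$ be any of the sums $\sum\chi_n/n$, $\sum p_n/n$, $\sum\chi_np_n/n$. It is nondecreasing in $t$ and has a continuous mean.

Given $x_0$, the terms of $Z(t)$ are independent, and their means are trigonometric polynomials of degree at most $D$ in $k_nx_0$. Thus the terms with indices $n,n'$ are uncorrelated unless $ak_n=bk_{n'}$ for some $1\le a,b\le D$. It follows that $\operatorname{Var}Z(t)=O(1/m)$. Apply Chebyshev's inequality at $O(1)$ points between which $\mathbb EZ$ increases by at most $\eta$. By monotonicity, $\sup_t|Z(t)-\mathbb EZ(t)|\le2\eta$ outside an event of probability $O(1/m)$. The contribution of Part 2 is then at most $C\eta$.

*Part 3: $n>Wm$ and $\lambda_{2m}(k_n)<(m/n)^{1/4}$.* The contribution has norm at most
$$4\sum n^{-1}(\chi_n(2m)+p_n(2m)).$$
Given $x_0$, this has mean at most $C\eta$ and variance at most $C/m$. So it is at most $C\eta$ outside an event of probability $O(1/m)$.

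*Part 4: $n>Wm$ and $\lambda_{2m}(k_n)\ge(m/n)^{1/4}$.* Condition on $x_0$. The contribution equals $\nu_{2m}*R_t$, where
$$R_t:=\sum\frac{\chi_n(t)-p_n(t)}{\lambda_{2m}(k_n)}H_n.$$
By Hölder's inequality with exponent $m$ and by (2.1),
$$\|\nu_{2m}*R_t\|\le\|\nu_{2m}\|^{1/m}\|R_t\|_{L_m}\le e^8\|R_t\|_{L_m}.$$
Symmetrization and Khinchin's inequality give
$$\big(\mathbb E\|R_t\|_{L_m}^m\big)^{1/m}\le C\Big(m\sum_{n>Wm}n^{-2}(n/m)^{1/2}\Big)^{1/2}\le C\eta.$$
For a fixed $t$ the contribution is therefore at most $C\eta$ outside an event of probability $2^{-m}$.

In this part $\sum1/n\le Cm$. Indeed, for $n>e^{16m}$ we have $1/n\le e^{-8m}\lambda_{2m}(k_n)^2$, and $\sum_k\lambda_{2m}(k)^2\le e^{8m}$. Divide $[m,2m]$ into $O(m)$ intervals, on each of which $\sum p_n/n$ increases by at most $\eta$. By Hoeffding's inequality, the increase of $\sum\chi_n/n$ on a given interval exceeds $2\eta$ with probability at most $e^{-2\eta^2m}$. So the contribution is at most $C\eta$ for all $t\in[m,2m]$, outside an event of probability $O(m2^{-m}+me^{-2\eta^2m})$.

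The sum of all the exceptional probabilities over $m=2^jM$ tends to zero as $M\to\infty$. By (2.4), for large $M$ there is an ordering with partial sums of norm at most $C\eta+C_P/M$. We choose $W$ first and then $M$. $\square$

*Proof of Theorem 1.* We may assume that $\hat f(0)=0$ and $a_n(f)\le1/n$.

We first recall the argument of [R1]. Since $f\in L_2$, there are integers $N_j$ with $N_{j+1}\ge2N_j$ and
$$\log N_j\sum_{N_j<|k|\le2N_j}|\hat f(k)|^2\to0.$$
Form a set $E_j$ from all $1\le k\le N_j$ and from each $k\in(N_j,2N_j]$ independently with probability $2-k/N_j$. The mean of the corresponding sum of harmonics is a de la Vallée Poussin sum of $f$. By the Salem–Zygmund inequality, the $E_j$ can be chosen so that these sums tend uniformly to $f$.

The sets $E_j$ increase and exhaust $\mathbb N$. The sum $g_j$ of the harmonics from $E_{j+1}\setminus E_j$ satisfies $\|g_j\|\to0$ and $a_n(g_j)\le1/n$. By Lemma 2.2 we can order the harmonics of each $g_j$ so that the largest norm of a partial sum tends to zero as $j\to\infty$. We list the blocks consecutively. A single term of the series also tends to zero, so splitting each harmonic into its two terms does not affect convergence. $\square$

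## 3. Multipliers with values close to $0$ and $1$

For a function $\Phi$ on a discrete abelian group, $\|\Phi\|_B$ is the norm of the measure whose Fourier transform is $\Phi$. On a finite group it is the sum of the absolute values of the Fourier coefficients. From now on
$$\theta:=\sqrt2-1.$$

The next lemma belongs to the circle of the idempotent theorems of Helson [H] and Cohen [C]. A related statement for quadratic phases is [CS, Proposition 2.4].

**Lemma 3.1.** *Let $d\ge0$, and let $w$ be a bounded continuous probability density on $\mathbb R^d$ such that $\{w>0\}$ is connected. Let $L_j\to\infty$, and let $\mu_j$ be probability measures on $\mathbb Z^d$ with*
$$\sup_\beta|L_j^d\mu_j(\beta)-w(\beta/L_j)|\to0.$$
*Let $\Gamma_j$ be finite abelian groups, and let $\mathbb E_j$ be the mean with respect to the product of $\mu_j$ and the uniform measure on $\Gamma_j$. Suppose that sets $S_j\subset\mathbb Z^d\times\Gamma_j$ and functions $\Phi_j$ satisfy*
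$$\|\Phi_j\|_B\le A,\qquad \mathbb E_j|w(\beta/L_j)\mathbf 1_{S_j}-\Phi_j|^2\to0.$$
*Then, along a subsequence, there are a fixed finite abelian group $Z$, a fixed set $E\subset Z$, and surjective homomorphisms $h_j:\mathbb Z^d\times\Gamma_j\to Z$ such that the law of $h_j$ tends to the uniform one and*
$$\mathbb E_j|\mathbf 1_{S_j}-\mathbf 1_E\circ h_j|\to0.$$

*Proof.* We take all limits in $j$ along a free ultrafilter. Let $\mathcal G$ be the ultraproduct of the dual groups $\mathbb T^d\times\hat\Gamma_j$. Let $\mathcal G_0$ be the subgroup represented by the sequences $(x_j,0)$ with $x_j\in\mathbb R^d$ and $L_jx_j$ bounded. It is divisible, so $\mathcal G=\mathcal G_0\oplus\mathcal G'$ for some subgroup $\mathcal G'$. For $\chi\in\mathcal G$ let $\chi'$ be its second component, and put $\omega(\chi):=\lim L_jx_j$ for its first component. Let $H$ be the compact dual of the discrete group $\mathcal G'$. On $\mathbb R^d\times H$, with the measure $w(s)\,ds\,dh$, define
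$$\chi^*(s,h):=e(\omega(\chi)\cdot s)\,h(\chi').$$

We claim that $\lim\mathbb E_j\chi_j=\int\chi^*$. By Scheffé's lemma the densities $L_j^d\mu_j(\lfloor L_js\rfloor)$ tend to $w$ in $L_1$. This proves the claim for $\chi\in\mathcal G_0$. It also shows that $\mu_j$ is asymptotically invariant, in total variation, under shifts of size $o(L_j)$. If $\chi\notin\mathcal G_0$, then either $\chi_j$ is nontrivial on $\Gamma_j$, or it has nonpositive real part at some such shift. In both cases the two sides of the claim vanish.

The map $\chi\mapsto\chi^*$ is multiplicative. Hence the joint law of $\beta/L_j$ and any finitely many $\chi_j$ tends to that of $s$ and the corresponding $\chi^*$.

By random sampling of characters, $\Phi_j$ is within $A/\sqrt m$ in $L_2$ of a combination of $m$ characters whose coefficients have absolute sum at most $A$. Pass to the limit in the coefficients and replace each $\chi$ by $\chi^*$. This gives functions $\Phi^{(m)}$ on $\mathbb R^d\times H$. By the convergence of laws they form a Cauchy sequence in $L_2$, and their limit $F$ satisfies $F(s,h)\in\{0,w(s)\}$ almost everywhere.

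The Fourier transforms of measures of norm at most $A$ form a weak-$*$ compact subset of $L_\infty(\mathbb R^d\times H)$. So $F$ agrees almost everywhere on $\{w>0\}\times H$ with a continuous function. The continuous function $F/w$ takes only the values $0$ and $1$ there, and by connectedness it does not depend on $s$. It is the indicator of an open and closed subset of $H$. Its spectrum therefore lies in a finite subgroup of $\mathcal G'$.

Let $Z$ be the dual of this subgroup, and let $E\subset Z$ be the corresponding set. The $j$-th components of the elements of the subgroup define $h_j$ for almost all $j$. These maps are surjective and asymptotically uniformly distributed. Comparison with $\Phi^{(m)}$, $m\to\infty$, gives
$$\lim\mathbb E_j\,w(\beta/L_j)^2|\mathbf 1_{S_j}-\mathbf 1_E\circ h_j|^2=0.$$
Since $w(s)>0$ almost surely, the factor $w^2$ can be removed. $\square$

The case $d=0$ shows that the densities of sets with uniformly bounded $B$-norms cannot tend to an irrational number.

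**Corollary 3.1.** *For every $A$ there is $\delta>0$ such that $\big||E|/|Z|-\theta\big|>\delta$ whenever $Z$ is a finite abelian group, $E\subset Z$ and $\|\mathbf 1_E\|_B\le A$.*

Next consider the normalized Fejér kernel and its subsums,
$$\psi(y):=\sum_{|k|<L}\frac1L\Big(1-\frac{|k|}L\Big)e(ky),\qquad \psi_S(y):=\sum_{k\in S}\hat\psi(k)e(ky).$$
We have $\psi\ge0$ and $\sum_{b=0}^{L-1}\psi(y-b/L)=1$. If $q$ divides $L$, then each residue class modulo $q$ has $\hat\psi$-measure $1/q$. Let $\mathcal S(A,L)$ be the family of sets $S\subset(-L,L)\cap\mathbb Z$ with $L\|\psi_S\|_{L_1}\le A$. Bernstein's inequality in $L_1$ gives
$$\sum_{b=0}^{L-1}|\psi_S(b/L)|\le L\|\psi_S\|_{L_1}+\|\psi_S'\|_{L_1}\le8A,\qquad S\in\mathcal S(A,L). \tag{3.1}$$

**Corollary 3.2.** *For all $A,\eta>0$ there is $q$ such that, for large $L$, every $S\in\mathcal S(A,L)$ differs from a $q$-periodic set by a set of $\hat\psi$-measure at most $\eta$. Moreover, for fixed $A$,*
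$$|\mathcal S(A,L)|=e^{o(L)}\quad\text{as}\quad L\to\infty. \tag{3.2}$$

*Proof.* If the first assertion fails, take counterexamples with $q=j!$ and $L_j\ge j$. They contradict Lemma 3.1, applied with $d=1$, $w(s)=(1-|s|)_+$ and trivial $\Gamma_j$.

A subset of $(-L,L)$ of $\hat\psi$-measure at most $\eta$ has at most $4\sqrt\eta L$ elements when $L$ is large. Hence $|\mathcal S(A,L)|\le2^q\sum_{i\le4\sqrt\eta L}\binom{2L}i$. As $\eta$ is arbitrary, (3.2) follows. $\square$

The next lemma shows that random signs detect a large $B$-norm.

**Lemma 3.2.** *Let $\mathcal L$ be a finite abelian group, let $\nu$ range over a finite set, and let $c(a,\nu)$, $a\in\mathcal L$, be complex numbers such that*
$$\sum_\nu\Big|\sum_ac(a,\nu)\xi(a)\Big|^2\le4\quad\text{for all }\xi\in\hat{\mathcal L}. \tag{3.3}$$
*Suppose that $K\ge1$ and that, for independent symmetric signs $\varepsilon_{a,\nu}$,*
$$\mathbb E\max_{x\in\mathcal L}\Big|\sum_{a,\nu}\varepsilon_{a,\nu}c(x-a,\nu)\Big|\le K.$$
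*If $t\ge1$ and $|\mathcal L|$ is large enough in terms of $t$ alone, then*
$$\sum_{a,\nu}\min\big(t|c(a,\nu)|^2,|c(a,\nu)|\big)\le CK.$$

*Proof.* The hypotheses pass to real and imaginary parts, so let $c$ be real. By (3.3), $\sum c^2\le4$. Denote the random sum by $X(x)$, and put
$$T:=\tanh(tc),\qquad \rho(x):=\sum_{a,\nu}T(a,\nu)T(a+x,\nu),\qquad W:=\frac{\operatorname{avg}_xe^{tX(x)}}{\prod_{a,\nu}\cosh(tc(a,\nu))}.$$
Then $\mathbb EW=1$ and
$$\mathbb EW^2=\operatorname{avg}_x\prod_{a,\nu}\big(1+T(a,\nu)T(a+x,\nu)\big)\le\operatorname{avg}_xe^{\rho(x)}.$$
We have $\sum|T-tc|\le8t^3$. Together with (3.3) this gives $|\sum_x\rho(x)\xi(x)|\le(2t+8t^3)^2$ for all $\xi$. So $\sum_x\rho(x)^2$ is bounded in terms of $t$, and $\mathbb EW^2\to1$ as $|\mathcal L|\to\infty$.

For large $|\mathcal L|$ we thus have $W\ge1/2$ with probability at least $1/2$. On this event
$$t\max_xX(x)\ge\sum\log\cosh(tc)-\log2.$$
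It remains to use $\log\cosh s\ge\frac13\min(s^2,|s|)$. $\square$

Let $p=(p_1,\dots,p_d)$ be a probability vector with positive rational entries. For positive integers $\Delta$ and $j$ with all $\Delta^2p_l\in\mathbb N$, put
$$R:=j!,\qquad N:=(\Delta R)^2,\qquad u(x):=\prod_{l=1}^d(\cos\pi x_l)^{2Np_l},\qquad \mathcal L:=(R^{-1}\mathbb Z/\mathbb Z)^d.$$
The coefficients $\hat u(\beta)$ form a product of centered binomial distributions. We have $\cos^2\pi s\le e^{-\pi^2s^2}$ for $|s|\le1/2$. So if $\Delta$ is large enough in terms of $p$, then for all $j$
$$\sum_{a\in\mathcal L}u(x-a)\le2,\qquad x\in\mathbb T^d. \tag{3.4}$$

Let $\varphi:\mathbb Z^d\times\mathbb Z_q\to[0,1]$. Write $\langle\cdot\rangle$ for the mean in $(\beta,\rho)$ with respect to the product of $\hat u$ and the uniform measure. Define
$$c(x,\nu):=\big\langle\varphi(\beta,\rho)\,e(\beta\cdot x+\rho\nu/q)\big\rangle,\qquad 
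\mathcal U(\varphi):=\mathbb E\sup_{x\in\mathbb T^d}\Big|\sum_{a\in\mathcal L,\ \nu\in\mathbb Z_q}\varepsilon_{a,\nu}c(x-a,\nu)\Big|.$$

**Proposition 3.1.** *For every $K\ge1$ there is $\delta(K)>0$ with the following property. Fix $p$ and $\Delta$ as above, satisfying (3.4), and let $j$ be large enough in terms of $K,p,\Delta$. Then, for every $q$ and every $\varphi:\mathbb Z^d\times\mathbb Z_q\to[0,1]$,*
$$\langle\varphi(1-\varphi)\rangle\le1/j\quad\text{and}\quad\mathcal U(\varphi)\le K\qquad\text{imply}\qquad|\langle\varphi\rangle-\theta|\ge\delta(K).$$

It is essential that $\delta(K)$ does not depend on $d$ or $p$.

*Proof.* Suppose that for infinitely many $j$ there are $q_j,\varphi_j$ which satisfy the hypotheses and $|\langle\varphi_j\rangle-\theta|<\delta$.

For any $x_0\in\mathbb T^d$ the numbers $c(x_0+a,\nu)$ satisfy (3.3). This follows from Parseval's identity in $\nu$ and the bound
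$$R^d\sum_{\beta\equiv\xi\ (\mathrm{mod}\ R)}\hat u(\beta)\le\sum_{a\in\mathcal L}u(a)\le2.$$
By Lemma 3.2 there are $t_j\to\infty$ such that
$$\sum_{a,\nu}\min\big(t_j|c(x_0+a,\nu)|^2,|c(x_0+a,\nu)|\big)\le CK\quad\text{for all }x_0. \tag{3.5}$$

Put $L_j:=\Delta R$. By the local limit theorem, $L_j^d\hat u(\beta)-w(\beta/L_j)\to0$ uniformly, where $w$ is a Gaussian density. Fourier inversion gives
$$L_j^d\hat u(\beta)\varphi_j(\beta,\rho)=L_j^d\sum_\nu\int_{\mathbb T^d}c(x,\nu)e(-\beta\cdot x-\rho\nu/q_j)\,dx.$$
Let $\Phi_j$ be the part of the right side that comes from $\{|c|>1/t_j\}$. Integrating (3.5) in $x_0$, we get $\|\Phi_j\|_B\le CK\Delta^d$. By (3.5), Parseval's identity and the bound $\hat u=O(L_j^{-d})$, the remaining part has mean square $O(1/t_j)$.

Let $S_j:=\{\varphi_j>1/2\}$. Then $\langle|\varphi_j-\mathbf 1_{S_j}|\rangle\le2/j$, so Lemma 3.1 applies and provides $Z$, $E$ and $h_j$.

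For $\chi\in\hat Z$ we have $\chi\circ h_j=e(\beta\cdot a+\rho\nu/q_j)$, where $|Z|a=0$ in $\mathbb T^d$. Since $R=j!$, the point $a$ belongs to $\mathcal L$ for large $j$. Distinct characters give distinct pairs $(a,\nu)$, and $c(a,\nu)\to\operatorname{avg}_Z\mathbf 1_E\chi$. Hence (3.5) with $x_0=0$ yields $\|\mathbf 1_E\|_B\le CK$. The density of $E$ is within $\delta$ of $\theta$. This is a contradiction if $\delta$ is the number given by Corollary 3.1 for $A=CK$. $\square$

## 4. Polynomials with small terms and no good order. Proof of Theorems 2 and 3

We first outline the construction. A subsum of our polynomial will determine local proportions $m_i(v)$, indexed by the vertices $v$ of an expander and by many levels $i$. If the subsum is bounded, three things must hold:

- the averages of the $m_i$ are nearly equal;
- on each level, at least half of the $m_i(v)$ stay away from $\theta$;
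- the total variation of the $m_i$ between consecutive levels is small.

These properties are incompatible at the moment when the common average passes through $\theta$.

There is an absolute $\gamma<1$ such that for each perfect square $n$ there is an $8$-regular multigraph on a set $V$, $|V|=n$, whose symmetric transition matrix $P$ has norm at most $\gamma$ on functions of mean zero. See [HLW, Section 8].

Fix $K\ge1$ and put $\delta:=\delta(68K)$. Let $c_*$ be the absolute constant of Lemma 4.1 below. Choose $r$ with
$$6Kc_*\gamma^r\le\delta/4,\qquad (1-\gamma)\delta^2\sqrt r>280K. \tag{4.1}$$
Let $B_v$ be the ball of radius $2r$ about $v$. The number $D:=9^{8r}$ bounds the size of every ball of radius $8r$.

There are finitely many probability vectors whose entries are positive multiples of $8^{-2r}$. Choose a multiple $\Delta$ of $8^r$ so that (3.4) holds for all of them. Then choose $j$ so that Proposition 3.1, with the constant $68K$, holds for all of them, and so that $R=j!\ge2^{rD^2}$. Put $N:=(\Delta R)^2$. The constants $C_0,C_1,\dots$ and $\kappa$ below depend only on $r$ and $N$.

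For $x\in\mathbb T^V$ and $0\le i\le2r$ define
$$u_{i,v}(x):=\prod_{a\in V}(\cos\pi x_a)^{2NP^i(v,a)},\qquad U_i:=\operatorname{avg}_vu_{i,v}.$$
Apart from zero, their frequencies belong to
$$\Lambda:=\Big\{\beta\in\mathbb Z^V\setminus\{0\}:\ \sum_a|\beta_a|\le N,\ \operatorname{supp}\beta\subset B_v\text{ for some }v\Big\}.$$
Each vertex lies in the support of at most $C_1$ elements of $\Lambda$, and $n\le|\Lambda|\le C_1n$.

Let $p$ be a polynomial with spectrum in $\Lambda$, and let $Z\subset V$. Denote by $p_Z$ the sum of the terms of $p$ with $\operatorname{supp}\beta\subset Z$. It is a conditional expectation of $p$. Suppose that the points of $V'\subset V$ are at mutual distances greater than $8r$, and let $Z=\bigcup_{v\in V'}B_v$. Then $p_Z=\sum_{v\in V'}p_{B_v}$ is a sum of functions of disjoint sets of variables, each of mean zero. Maximizing the real parts of $\pm p_Z$ and $\pm ip_Z$ gives
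$$\sum_{v\in V'}\|p_{B_v}\|\le4\|p_Z\|. \tag{4.2}$$
The set $V$ can be partitioned into at most $D$ such sets $V'$. Therefore
$$\sum_\beta|\hat p(\beta)|\le C_0\|p\|. \tag{4.3}$$

We now restrict these polynomials to a circle in $\mathbb T^V$. On this circle the functions $U_i$, $r\le i\le2r$, almost coincide, while any small proportion of the variables remains essentially free.

**Lemma 4.1.** *There is $\kappa\in(0,1)$ such that for all large $n$ one can find $\mathbf k=(k_a)\in\mathbb Z^V$ with the following properties, where $\tilde p(t):=p(t\mathbf k)$. The integers $\beta\cdot\mathbf k$, $\beta\in\Lambda$, are distinct. Further,*
$$\|\tilde U_i-\tilde U_r\|\le c_*\gamma^r,\qquad r\le i\le2r, \tag{4.4}$$
*with an absolute constant $c_*$. Finally, for every $p$ with spectrum in $\Lambda$,*
$$\|p_Z\|\le2\|\tilde p\|\quad\text{whenever}\quad|Z|\le\kappa n. \tag{4.5}$$

*Proof.* Let $M:=\lfloor e^{cn}\rfloor$, where $c>0$ is a small absolute constant. Take the $k_a$ independent and uniform in $(M,2M]\cap\mathbb Z$.

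If $|t|\le1/(8M)$, then the numbers $\xi_a:=-N\log\cos^2\pi k_at$ lie between $\xi_*:=\min_a\xi_a$ and $C\xi_*$. Since $\tilde u_{i,v}(t)=\exp(-P^i\xi(v))$, we have
$$|\tilde U_i(t)-e^{-\operatorname{avg}\xi}|\le Ce^{-\xi_*}\gamma^i\xi_*\le C\gamma^i.$$

If $1/(8M)\le|t|\le1/2$, then the variables $\zeta_a:=\sin^2\pi k_at$ have mean at least an absolute $c_0>0$. Apply Hoeffding's inequality on a net of $CM$ points. For small $c$, with probability tending to $1$, we get $\operatorname{avg}\zeta\ge c_0/2$ for all these $t$. Then $P^i\zeta(v)\ge c_0/4$ outside a proportion $C\gamma^{2i}$ of the vertices. Hence
$$0\le\tilde U_i(t)\le C\gamma^{2i}+e^{-c_0N/4}\le C\gamma^r.$$
This proves (4.4).

Fix an integer $Q\ge2N\max(C_0,1)$. A given nonzero $m\in\mathbb Z^V$ satisfies $m\cdot\mathbf k=0$ with probability at most $1/M$. So for small $\kappa$, with probability tending to $1$, there is no such relation with $|m_a|\le Q+N$ and $|\operatorname{supp}m|\le2\kappa n$. In particular, the integers $\beta\cdot\mathbf k$ are distinct.

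Let $F_Q$ be the Fejér kernel with coefficients $(1-|l|/Q)_+$. For $|Z|\le\kappa n$ and $x\in\mathbb T^Z$, the function $\prod_{a\in Z}F_Q(k_at-x_a)$ is a probability density on $\mathbb T$. The integral of $\tilde p$ against it equals
$$\sum_{\operatorname{supp}\beta\subset Z}\hat p(\beta)e(\beta\cdot x)\prod_a(1-|\beta_a|/Q).$$
By (4.3) this differs from $p_Z(x)$ by at most $(N/Q)C_0\|p_Z\|\le\|p_Z\|/2$. Inequality (4.5) follows. $\square$

Put $n_0:=\lfloor\kappa n/D\rfloor$. By subdividing the sets $V'$, we partition $V$ into at most $2n/n_0$ classes. Each class has at most $n_0$ points, at mutual distances greater than $8r$. By (4.2) and (4.5),
$$\sum_{v\in V'}\|p_{B_v}\|\le8\|\tilde p\|\quad\text{for every class }V',\qquad\text{and hence}\qquad\sum_\beta|\hat p(\beta)|\le C_2\|\tilde p\|. \tag{4.6}$$

We introduce three kinds of random polynomials, one for each property in the outline. All the $\varepsilon$'s are independent symmetric signs.

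*First kind.* For $r<i\le2r$ take $\varepsilon g_i$, where $g_i:=(U_i-U_r)/(c_*\gamma^r)$.

*Second kind.* For $r\le i\le2r$ and $v\in V$ put
$$G_{i,v}(x):=\sum_{a\in\mathcal L}\varepsilon_au_{i,v}(x-a).$$
Here $\mathcal L$ is the lattice of step $1/R$ in the variables on which $u_{i,v}$ depends. By (3.4), $\|G_{i,v}\|\le2$.

*Third kind.* Let $v_{2r}=v,v_{2r-1},\dots,v_0$ be the random walk started at $v$, and let $\mathbb E_v$ be its expectation. For $\sigma:\{r,\dots,2r-1\}\times B_v\times B_v\to\{\pm1\}$ put
$$g_{v,\sigma}:=\mathbb E_v\sum_{i=r}^{2r-1}\sigma(i,v_i,v_{i+1})\,(u_{i,v_i}-u_{i+1,v_{i+1}}).$$
This polynomial depends only on the variables from $B_v$.

**Lemma 4.2.** *For all $x$ we have $|g_{v,\sigma}(x)|\le2\sqrt r\,\mathbb E_v(\cos\pi x_{v_0})^{2N}$.*

*Proof.* Put $W_i:=u_{i,v_i}(x)^{1/2}$. The inequality between the arithmetic and geometric means gives $\mathbb E_v(W_i\mid v_{i+1})\ge W_{i+1}$. Hence
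$$\mathbb E_v(W_i-W_{i+1})^2\le\mathbb E_vW_i^2-\mathbb E_vW_{i+1}^2.$$
So $\mathbb E_vW_i^2\le\mathbb E_vW_0^2$ for all $i$, and the sum of the left sides is at most $\mathbb E_vW_0^2$. By the Cauchy–Schwarz inequality,
$$\sum_{i=r}^{2r-1}\mathbb E_v|W_i^2-W_{i+1}^2|\le2\sqrt r\,\mathbb E_vW_0^2.\qquad\square$$

List all the functions $\sigma$ as $\sigma_1,\sigma_2,\dots$. There are at most $R$ of them. With $\mathbf e:=(1,\dots,1)$, put
$$G_v(x):=\frac1{2\sqrt r}\sum_l\varepsilon_l\,g_{v,\sigma_l}(x-l\mathbf e/R).$$
By Lemma 4.2 and (3.4) with $d=1$, we have $\|G_v\|\le2$.

Now form the list of random polynomials
$$\varepsilon g_i,\qquad\frac1{n_0}\sum_{v\in V'}G_{i,v},\qquad\frac1{n_0}\sum_{v\in V'}G_v,$$
over all admissible $i$ and all classes $V'$, and delete their constant terms. We call the entries *tests*. After padding with zero tests, the list has a length $\ell$ which depends only on $r$ and $N$. Every test $T$ has a symmetric law and spectrum in $\Lambda$, and
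$$\|\tilde T\|\le4,\qquad|\hat T(\beta)|\le C_3/n. \tag{4.7}$$

*Proof of Theorem 3.* We divide the proof into six steps.

**Step 1. The polynomial.** Put $A_0:=C_2K+C_1C_3$. Choose $0<\eta\le1/j$ so small that $\eta':=2\eta DC_1$ satisfies
$$C_2K\eta'/\kappa\le1,\qquad C_1C_3\eta'\le1,\qquad\eta'\le1/(4r). \tag{4.8}$$
Put $A:=A_0/\eta$, and take $q$ from Corollary 3.2 for these $A$ and $\eta$. Let $L\ge4/\delta$ be a large multiple of $\ell q$. It will be chosen independently of $n$, and $n$ is taken large last.

Assign to $b\in\mathbb Z_L$ the *type* $b\bmod\ell$. Let $T_b$, $b\in\mathbb Z_L$, be independent, where $T_b$ is distributed as the entry of the list numbered by the type of $b$. Choose $b_\beta\in\mathbb Z_L$, $\beta\in\Lambda$, so that each value is taken at most $2|\Lambda|/L$ times. Define on $\mathbb T^2$
$$f(t,y):=\frac L{|\Lambda|}\sum_{\beta\in\Lambda}e(t\,\beta\cdot\mathbf k)\,\psi(y-b_\beta/L)+\sum_{b\in\mathbb Z_L}\tilde T_b(t)\,\psi(y-b/L). \tag{4.9}$$
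Then $\|f\|\le6$. The terms of $f$ are indexed by the pairs $(\beta,k)$ with $\beta\in\Lambda$ and $|k|<L$. There are at most $2LC_1n$ of them, and each coefficient is at most $(1+C_3)/n$ in absolute value. We shall choose the $T_b$ so that every ordering has a partial sum of norm greater than $K$.

For a set $S$ of pairs, put $S_\beta:=\{k:(\beta,k)\in S\}$ and $\psi_\beta:=\psi_{S_\beta}$. The corresponding subsum is $f_S(t,y)=\tilde F_y(t)$, where
$$F_y(x):=\sum_\beta X_\beta(y)e(\beta\cdot x),\qquad X_\beta(y):=\frac L{|\Lambda|}\psi_\beta(y-b_\beta/L)+\sum_b\hat T_b(\beta)\psi_\beta(y-b/L). \tag{4.10}$$
The local proportions of $S$ and their averages are
$$m_i(v):=\sum_{\beta\in\Lambda}\hat u_{i,v}(\beta)\psi_\beta(0)\in[0,1],\qquad\bar m_i:=\operatorname{avg}_vm_i(v).$$
Call $\beta$ *good* if $S_\beta\in\mathcal S(A,L)$. Call $v$ *good* if all $\beta\in\Lambda$ supported in $B_v$ are good.

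**Step 2. The choice of the tests.** An ordering may depend on the $T_b$. We use (3.2) to treat all sets $S$ at once.

Let $\tau$ be a type of the second or third kind, and let $v$ belong to its class. Put
$$Y_{\tau,v}(S):=n_0\operatorname*{avg}_{b\text{ of type }\tau}\|(F_{b/L})_{B_v}\|$$
if $v$ is good, and $Y_{\tau,v}(S):=0$ otherwise.

For $b\in\mathbb Z_L$ let $Z_b$ be the union of the supports of those $\beta$ which either are not good or satisfy
$$L|\psi_\beta((b-b_\beta)/L)|>8\ell A/\eta. \tag{4.11}$$
Put $\chi_\beta(b):=\mathbf 1\{\operatorname{supp}\beta\not\subset Z_b\}$. These objects depend on $S$ but not on the tests. For a type $\tau$ of the first kind let $\varepsilon_b$ be the sign in $T_b$, and put
$$Y_{\tau,\beta}(S):=n\operatorname*{avg}_{b\text{ of type }\tau}\varepsilon_b\,\chi_\beta(b)\operatorname{Re}X_\beta(b/L).$$

Each $Y$ depends on $S$ only through a bounded number of the sections $S_\beta$. For a section that is not good, it uses only the fact that the section is not good. By (3.2), as $S$ varies, each $Y$ runs through $e^{o(L)}$ different functions of the tests.

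By (3.1) and (4.7), changing one $T_b$ changes any of these functions by $O(1/L)$. For the first kind we also use the fact that $\chi_\beta(b)=0$ if $\beta$ is not good or (4.11) holds. All the bounds are uniform in $n$. By (1.2), each quantity $\mathbb E\max_S|Y(S)-\mathbb EY(S)|$ tends to zero as $L\to\infty$, uniformly in $n$ and in the indices. We can therefore fix $L$, and for each large $n$ a realization of the tests, such that
$$\frac1n\sum_Y\max_S|Y(S)-\mathbb EY(S)|\le1. \tag{4.12}$$
The sum runs over all $Y_{\tau,v}$ and $Y_{\tau,\beta}$. The expectation $\mathbb EY(S)$ is always computed with $S$ fixed.

**Step 3. A critical partial sum.** Suppose that in some ordering all partial sums of $f$ have norm at most $K$. Append to the ordering the pairs with zero coefficient. Along it, $\bar m_r$ increases from $0$ to $1-\hat U_r(0)\ge1/2$ in steps of at most $1/L$. Fix an initial segment $S$ with
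$$|\bar m_r-\theta|\le\delta/4. \tag{4.13}$$

By (4.6),
$$\sum_\beta|X_\beta(y)|\le C_2K\quad\text{for all }y. \tag{4.14}$$
The last sum in (4.10) is a subsum of the Fourier series of a function bounded by $C_3/n$. Its $L_2$-norm is thus at most $C_3/n$. Integrating (4.14), we obtain
$$\operatorname{avg}_\beta L\|\psi_\beta\|_{L_1}\le A_0.$$
So at most $\eta|\Lambda|$ frequencies, and at most $\eta'n$ vertices, fail to be good.

**Step 4. The averages agree.** Let $\tau$ be the type of $\varepsilon g_i$. In this step $b$ runs over the indices of type $\tau$. By (3.1), a good $\beta$ satisfies (4.11) for at most a proportion $\eta$ of these $b$. Hence
$$\operatorname{avg}_b|Z_b|\le\eta'n. \tag{4.15}$$
If $|Z_b|\le\kappa n$, then (4.5) gives
$$\Big|\sum_\beta\chi_\beta(b)X_\beta(b/L)\Big|=|F_{b/L}(0)-(F_{b/L})_{Z_b}(0)|\le3K.$$
The other $b$ form a proportion at most $\eta'/\kappa$, and for them we use (4.14). By (4.8),
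$$\Big|\frac1n\sum_\beta Y_{\tau,\beta}(S)\Big|\le3K+1.$$

On the other hand, independence gives
$$\frac1n\mathbb EY_{\tau,\beta}(S)=\hat g_i(\beta)\psi_\beta(0)\operatorname{avg}_b\chi_\beta(b).$$
At most $C_1|Z_b|$ frequencies have $\chi_\beta(b)=0$. By (4.7), (4.8) and (4.15), replacing all $\chi_\beta(b)$ by $1$ changes the sum of these expectations by at most $1$. Now (4.12) yields
$$\frac{|\bar m_i-\bar m_r|}{c_*\gamma^r}=\Big|\sum_{\beta\in\Lambda}\hat g_i(\beta)\psi_\beta(0)\Big|\le6K.$$
By (4.1) and (4.13),
$$|\bar m_i-\theta|\le\delta/2,\qquad r\le i\le2r. \tag{4.16}$$

**Step 5. The local proportions avoid $\theta$.** Consider either the tests of the second kind with a fixed $i$, or the tests of the third kind. Let $\tau(v)$ be the type among them which corresponds to the class of $v$. By (4.6), the sum of $Y_{\tau(v),v}(S)$ over one class is at most $8Kn_0$. There are at most $2n/n_0$ classes, so (4.12) gives
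$$\operatorname{avg}_v\mathbb EY_{\tau(v),v}(S)\le16K+1\le17K. \tag{4.17}$$
For fixed $S$, the polynomial $(F_{b/L})_{B_v}$ is a nonrandom term plus independent symmetric terms, one for each $T_{b'}$. By symmetry and convexity, its expected norm does not increase if we discard the nonrandom term and any of the others.

Take the second kind and a good $v$. Keep only the terms with $b'=b-\nu L/q$, $\nu\in\mathbb Z_q$. They all have the type of $b$, because $\ell q$ divides $L$. Define
$$\varphi(\beta,\rho):=q\sum_{k\in S_\beta,\ k\equiv\rho\ (\mathrm{mod}\ q)}\hat\psi(k)\in[0,1]$$
for $\beta\in\Lambda$, and $\varphi(\beta,\rho):=0$ for other $\beta$. Then
$$\psi_\beta(\nu/q)=\operatorname{avg}_\rho\varphi(\beta,\rho)e(\rho\nu/q).$$
In the notation of Proposition 3.1, with $u=u_{i,v}$, we obtain
$$\mathcal U(\varphi)\le\mathbb EY_{\tau(v),v}(S),\qquad\langle\varphi\rangle=m_i(v).$$
Corollary 3.2 gives $\langle\varphi(1-\varphi)\rangle\le\eta\le1/j$.

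By (4.17) and Step 3, at least half of the vertices are good and have $\mathcal U(\varphi)\le68K$. For these vertices $|m_i(v)-\theta|\ge\delta$ by Proposition 3.1. With (4.16) this gives
$$\operatorname{avg}_v(m_i(v)-\bar m_i)^2\ge\delta^2/8,\qquad r\le i\le2r. \tag{4.18}$$

**Step 6. The contradiction.** Take the third kind and a good $v$, and keep only the term with $b'=b$. What remains is $n_0^{-1}G_v$, with its constant term removed and its other coefficients multiplied by $\psi_\beta(0)$. Choose $l$ so that $\sigma_l(i,w,w')$ is the sign of $m_i(w)-m_{i+1}(w')$. Evaluate at $x=l\mathbf e/R$ and average over the signs other than $\varepsilon_l$. This gives
$$\mathbb EY_{\tau(v),v}(S)\ge\frac1{2\sqrt r}\,\mathbb E_v\sum_{i=r}^{2r-1}|m_i(v_i)-m_{i+1}(v_{i+1})|.$$
For a vertex that is not good, the last sum is at most $r$. When $v$ is uniform, each pair $(v_i,v_{i+1})$ is a uniform oriented edge $(w,w')$. By (4.17) and (4.8),
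$$\sum_{i=r}^{2r-1}\operatorname*{avg}_{(w,w')}|m_i(w)-m_{i+1}(w')|\le34K\sqrt r+r\eta'\le35K\sqrt r. \tag{4.19}$$

The differences are at most $1$ in absolute value. The spectral bound for $P$ and (4.18) therefore give, for every $i$,
$$\operatorname*{avg}_{(w,w')}|m_i(w)-m_{i+1}(w')|\ge\operatorname*{avg}_{(w,w')}|m_i(w)-m_{i+1}(w')|^2\ge(1-\gamma)\delta^2/8.$$
Together with (4.19), this contradicts (4.1). So every ordering of the terms of (4.9) has a partial sum of norm greater than $K$.

Finally, substitute $(t,y)=(Wx,x)$. For a large integer $W$ the frequencies remain distinct. As $W\to\infty$, the norm of each of the finitely many subsums tends to its norm on $\mathbb T^2$. We obtain Theorem 3 by carrying out the construction with $6K$ in place of $K$ and dividing by $6$. $\square$

*Proof of Theorem 2.* Let $B_j$ be the constant of Theorem 3 for $K=4^j$. Choose large integers $m_j$ with $m_j\ge2m_{j-1}$ and $m_jA_{m_j}\ge8B_j^2$. Then choose perfect squares $n_j$ with $m_j/8\le B_jn_j\le m_j/4$. Let $f_j$ be the corresponding polynomial of Theorem 3, dilated so that it has period $1/j$. It has at most $m_j/4$ terms, and each coefficient is at most $A_{m_j}$ in absolute value. Put
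$$f(x):=\sum_{j\ge1}2^{-j}\operatorname{Re}\big(e(W_jx)f_j(x)\big),$$
where the integers $W_j$ increase rapidly. The function $f$ is real and continuous, and the spectra of its blocks are disjoint. The first $j$ blocks contain at most $m_j$ terms. Since $A$ is decreasing, $f\in C_A$.

For a finite subsum $\Sigma$ of the Fourier series of $f$, consider
$$I_j(x):=W_j\int_x^{x+1/W_j}\Sigma(y)e(-W_jy)\,dy.$$
This operation sends $e((W_j+k)y)$ to $e(kx)+O(|k|/W_j)$. For $|k|\le W_j/2$ it sends $e(ky)$ and $e((k-W_j)y)$ to $O(|k|/W_j)$. For $|k|\ge2W_j$ it sends $e(ky)$ to $O(W_j/|k|)$. If the $W_j$ increase fast enough, then for all $j$, $\Sigma$ and $x$
$$|I_j(x)-2^{-j-1}\Sigma_j(x)|\le1.$$
Here $\Sigma_j$ is the subsum of $f_j$ over those $k$ for which $W_j+k$ occurs in $\Sigma$.

An enumeration of $\mathbb Z$ induces an ordering of the terms of each $f_j$. So it has a partial sum $\Sigma$ with $\|\Sigma_j\|>4^j$. Since $\Sigma_j$ has period $1/j$, the maximum of $|\Sigma|$ on any closed arc of length $2/j$ is at least $2^{j-1}-1$. Thus, for every $H$, the open set on which some partial sum exceeds $H$ in absolute value is dense. Baire's theorem completes the proof. $\square$
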